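# Growing Classification Trees under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a given classification tree is pruned under covariate shift, its target error is governed by a sum of source–target mass ratios over its cells. We treat the case where the splits must be learned as well. We give a procedure that competes with every tree built from a dictionary of splits, and charges each leaf for its own degree of shift. It estimates no density ratios, needs no target labels, and runs in time polynomial in the sizes of the dictionary and the sample. For trees on many binary features we then determine the minimax risk for any prescribed sequence of leaf ratios, up to factors polynomial in the depth and logarithmic in the other parameters. The rate contains a term that is absent from pruning. Without target data it is set by the worst leaf, and with enough unlabeled target data by the sum over leaves. In between it can be the geometric mean of the source and target rates for a known tree.

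## 1 Introduction

Much of the appeal of a decision tree is that it chooses which features to test, and chooses differently in different regions. This choice is delicate when the tree is trained mostly on a source distribution $P$ and used on a target $Q$, even if only the marginal of $X$ changes. Two splits may be interchangeable on the source and disagree on much of the target.

Galbraith and Kpotufe [9] study the case where the splits are fixed and only the depth is chosen. They show that transfer is governed by an *aggregate* of the form $\sum_A Q(A)/P(A)$ over cells $A$. This can be far smaller than the number of cells times the largest ratio, which is what the transfer exponent of [13] provides. They ask whether cost-complexity methods, which search exponentially many trees by dynamic programming, can be extended to covariate shift. The obstacle they identify is that there are too few target labels to estimate the target error in each cell.

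We give such an extension, for trees whose splits are chosen freely from a dictionary, and we find the minimax rate of the resulting problem. The relevant quantity is the *crossing ratio* of a leaf $A$: the largest value of $Q(A\cap B)/P(A\cap B)$ over cells $B$ that another tree could use. Our first result (Theorem 1) is an oracle inequality in terms of these ratios. It holds for all marginals and all regression functions.

Our main result (Theorem 2) shows that the resulting rates are sharp. To describe a special case, suppose the regression function is a tree with $k$ leaves, whose crossing ratios have maximum at most $K$ and sum at most $\Gamma$. We observe $n_P$ labeled source points and $m$ target points, of which $n_Q$ are labeled. With many features and logarithmic depth, the minimax risk is, up to logarithmic factors,

$$
\min\left\{1,\ \frac{k}{n_Q},\ \frac{kK}{n_P},\ \frac{\Gamma}{n_P}+\sqrt{\frac{\Gamma}{n_P}\cdot\frac{k}{m}}\right\}. \tag{1}
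$$

If the tree were known, leaf averages would attain $\min\{\Gamma/n_P,\ k/n_Q\}$. So the improvement from the worst case $kK$ to the aggregate $\Gamma$ is free when pruning, but requires target features when growing. In the sampling model of [9], where $m=n_Q$, the square root in (1) is the geometric mean of the two known-tree rates.

### 1.1 Background and Related Work

Cost-complexity pruning goes back to CART [5]. Oracle inequalities for trees with free splits appear in [7, 17, 4], and recently in [21] for high-dimensional non-dyadic trees. These works assume that training and test distributions agree. Multi-group learning [19, 6] controls the source error on many cells at once. It does not control the target error when the shift is small only on intersections of two cells.

The closest results under covariate shift are those of [9], together with [13, 16]. They concern local averaging in a fixed geometry. For a general hypothesis class, Hanneke and Kpotufe [10] measure transfer by a worst case over hypotheses, which corresponds here to the term $kK/n_P$. Rates involving both sample sizes multiplicatively occur in Hölder regression (see [22]), where they come from the two samples covering different regions. The product in (1) has another cause, and it persists when the target points are unlabeled.

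Selection under shift is commonly done by importance weighting [18]. This needs the full density ratio, which may be exponentially large in the dimension while all crossing ratios are bounded. Wang [20] avoids density ratios in kernel ridge regression by pseudo-labeling. Hanneke, Kpotufe and Mahdaviyeh [11] show that oracle rates over nested classes can be unattainable under transfer. Proposition 5 is a result of that kind for tree depth.

Our procedure borrows several ideas. Selection by pairwise tests is developed in [3, 2], and placing the burden of proof on one side of a comparison is as in Lepski's method [14]. Resolving pairwise comparisons by the equilibrium of a symmetric game is the maximal lottery of social choice [8]. We compute the equilibrium with the linear programming form of dynamic programming [15]. The new ingredient is a game in which each cell declares its own degree of shift.

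### 1.2 Paper Outline

Section 2 sets up the problem and Section 3 states the procedure and the results. Section 4 relates crossing ratios to transfer exponents. Upper bounds are proved in Section 5. Lower bounds are proved in Appendix A, and the remaining statements in Appendix B.

## 2 Problem Setup and Notation.

The distributions $P$ and $Q$ on $\mathcal X\times\{0,1\}$ share the regression function $\eta(x)=\mathbb E[Y\mid X=x]$. We also write $P,Q$ for their $X$-marginals. We observe, independently, $n_P$ labeled points from $P$, $n_Q$ labeled points from $Q$, and $m-n_Q\ge0$ unlabeled points from $Q$. For convenience $n_P,n_Q$ are even and $n=n_P+n_Q\ge2$. Set

$$\mu=n_PP+n_QQ,\qquad \|f\|_Q^2=\int f^2\,dQ .$$

Throughout, $c$ is a universal constant that may change between lines, $0/0=0$, and $x/0=\infty$ for $x>0$.

With $f^*=\mathbf 1\{\eta\ge1/2\}$, the **excess risk** of a classifier $f$ is

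$$\mathcal E(f)=2\int|\eta-\tfrac12|\,\mathbf 1\{f\ne f^*\}\,dQ .$$

A plug-in classifier $\hat f=\mathbf 1\{\hat\eta\ge1/2\}$ differs from $f^*$ only where $|\eta-\frac12|\le|\hat\eta-\eta|$. Hence for every $t>0$,

$$\mathcal E(\hat f)\le 2t\,Q\big(|\eta-\tfrac12|<t\big)+\frac2t\,\|\hat\eta-\eta\|_Q^2. \tag{2}$$

Bounds on the squared error therefore give classification bounds under any margin condition, as in [1].

### 2.1 Trees.

**Definition 1.** A **dictionary** is a finite collection $\mathcal B$ of nonempty measurable sets, called cells, with $\mathcal X\in\mathcal B$. It comes with a list of permitted splits of a cell into two disjoint cells.

A **tree** on a cell $C$ is obtained from $C$ by recursive permitted splits. We write $A\in T$ if $A$ is a leaf of $T$, and $|T|$ for the number of leaves. A **tree function** takes values in $[0,1]$ and is constant on the leaves of a tree. Trees are on $\mathcal X$ unless we say otherwise.

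The main example is $\mathcal B_h$, the subcubes of $\{0,1\}^D$ that fix at most $h$ coordinates, with all coordinate splits permitted. Its trees are the decision trees of depth at most $h$, and $|\mathcal B_h|\le(2D+1)^h$. Dyadic splits and finite pools of oblique splits are also covered.

### 2.2 Relating the Source to the Target.

**Definition 2.** The **crossing ratio** of a cell $A$, and its version for the pooled sample, are

$$w(A)=\max_{B\in\mathcal B}\frac{Q(A\cap B)}{P(A\cap B)},\qquad \kappa(A)=\max_{B\in\mathcal B}\frac{Q(A\cap B)}{\mu(A\cap B)} .$$

If $w(A)\le w$ with $0<w<\infty$, then $\kappa(A)\le(n_P/w+n_Q)^{-1}$. For $\mathcal B_h$ these ratios depend only on marginals of $2h$ features, so they can be bounded for mutually singular $P$ and $Q$.

**Definition 3.** Fix $h,D$ and numbers $w_1\ge\dots\ge w_k\ge2$. The **transfer class** $\mathcal T(\mathbf w)$ consists of the pairs $(P,Q)$ with $\mathcal X=\{0,1\}^D$ such that:

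1. $\eta$ is constant on the leaves of a tree $T$ from $\mathcal B_h$ with $|T|\le k$;
2. the $j$-th largest crossing ratio among the leaves of $T$ is at most $w_j$;
3. $|\eta-\frac12|\ge\frac1{2h}$ everywhere.

The class $\mathcal T(K,\Gamma)$ is defined by replacing the second condition with $\max_{A\in T}w(A)\le K$ and $\sum_{A\in T}w(A)\le\Gamma$.

## 3 Overview of Results.

### 3.1 The Procedure.

Let $L=\lceil4\log(2n|\mathcal B|)\rceil$. Divide the labeled data into halves $\mathcal I_1,\mathcal I_2$, each containing half of the source points and half of the labeled target points. Let $\hat Q$ be the empirical measure of the $m'=m-n_Q/2\ge m/2$ target points outside $\mathcal I_1$.

For each cell $C$, let $\hat\eta_C$ minimize the usual cost-complexity criterion

$$\sum_{i\in\mathcal I_1:\,X_i\in C}(Y_i-f(X_i))^2+L|T| \tag{3}$$

over trees $T$ on $C$ and functions $f$ with leaf values in $\{0,\frac1n,\dots,1\}$. It remains to choose the top of the tree, onto which these subtrees will be attached.

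**Definition 4.** A **bid** on a cell $A$ is either a *pass*, or an *active* bid $(A,u)$. The **price** $u$ is an integer power of two in $[(n^2|\mathcal B|)^{-1},128]$. The **fee** of a bid $a$ on $A$ is

$$F(a)=\begin{cases}Lu+2L/m' & \text{if $a$ is active and } A\ne\mathcal X,\\ Lu&\text{if $a$ is active and }A=\mathcal X,\\ \hat Q(A)+2L/m'&\text{if $a$ is a pass.}\end{cases}$$

Order the active bids by increasing price, breaking ties in a fixed way. If $a=(A,u)$ precedes $b=(B,v)$, set

$$G(a,b)=-G(b,a)=u\sum_{i\in\mathcal I_2:\,X_i\in A\cap B}\Big[(Y_i-\hat\eta_B(X_i))^2-(Y_i-\hat\eta_A(X_i))^2\Big]-\int_{A\cap B}(\hat\eta_A-\hat\eta_B)^2\,d\hat Q .$$

Set $G(a,b)=0$ if $a=b$ or if either bid is a pass.

A **strategy** $\sigma$ is a tree with one bid on each leaf. It defines the tree function $\eta_\sigma$ that equals $\hat\eta_A$ on each of its leaves $A$. With $F(\sigma)=\sum_{a\in\sigma}F(a)$, the payoff of $\sigma$ against $\sigma'$ is

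$$\Phi(\sigma,\sigma')=\sum_{a\in\sigma,\,b\in\sigma'}G(a,b)-F(\sigma)+F(\sigma').$$

This payoff is antisymmetric. By the minimax theorem there is a distribution $\pi$ on strategies with

$$\mathbb E_{\sigma'\sim\pi}\,\Phi(\sigma,\sigma')\le0\quad\text{for every }\sigma. \tag{4}$$

> **Algorithm 1.**
> 1. Compute $\hat\eta_C$ for all $C\in\mathcal B$. If $m=0$, return $\hat\eta=\hat\eta_{\mathcal X}$.
> 2. Otherwise find $\pi$ satisfying (4), draw $\sigma'\sim\pi$, and return $\hat\eta=\eta_{\sigma'}$.
>
> The classifier is $\hat f=\mathbf 1\{\hat\eta\ge1/2\}$.

### 3.2 Remarks on Algorithm 1.

**Intuition.** A price $u$ is a claim that one labeled point in the cell accounts for target mass of order at most $u$. When two bids disagree, the cheaper one has claimed that labels are plentiful, so it has to prove its case. It is debited the disagreement on the target, and it must recover this amount by fitting the labels better. The fee discourages avoiding this burden by naming a high price. As a result, an accurate strategy with honest prices wins in proportion to the target disagreement, whichever side carries the burden. The target error of a cell is never estimated.

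**Computation.** The output is a single tree from the dictionary. Step 1 is the standard bottom-up dynamic program, which produces all the $\hat\eta_C$ in one pass. Step 2 is one linear program of polynomial size (Section 5.3). For $\mathcal B_h$ the time is $D^{O(h)}\,\mathrm{poly}(n,m)$.

### 3.3 An Oracle Inequality.

Let $g$ be a tree function on a tree $T$, and let $S$ be a pruning of $T$. Each leaf $C$ of $S$ is the root of a subtree $T_C$ of $T$. Set

$$\bar\kappa(C)=\max_{A\in T_C}\kappa(A),\qquad R(C)=L|T_C|+\int_C(g-\eta)^2\,d\mu .$$

**Theorem 1 (Oracle Inequality).** *For every dictionary, every pair $(P,Q)$ under covariate shift, and all $T,g,S$ as above, Algorithm 1 satisfies*

$$\mathbb E\|\hat\eta-\eta\|_Q^2\le c\left[\|g-\eta\|_Q^2+\sum_{C\in S}\min\big\{Q(C),\ \bar\kappa(C)R(C)\big\}+\frac{L(|S|-1)}m+\frac Ln\right].$$

When $P=Q$, the choice $S=\{\mathcal X\}$ gives the classical bound $c(\|g-\eta\|_Q^2+L|T|/n)$. When $\eta=g$, the choice $S=T$ gives

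$$cL\Big(\sum_{A\in T}\kappa(A)+\frac{|T|}m+\frac1n\Big),$$

so that each leaf pays for its own shift. Intermediate choices group the leaves into blocks. A block costs $L/m$, and within it the worst ratio applies. The algorithm competes with the best grouping of the best tree, without knowing any of the ratios.

**Remark 1.** The proof uses the labeled data only through independence and the fact that each half has mean measure $\mu/2$. It therefore covers several sources, with $\mu=\sum_jn_jP_j+n_QQ$.

### 3.4 Main Result: Minimax Rates.

For the class $\mathcal T(\mathbf w)$, put $\kappa_j=(n_P/w_j+n_Q)^{-1}$ and

$$\Psi=\min\left\{1,\ \ \sum_{j=1}^k\kappa_j+\max_{1\le j\le k}\min\Big(k\kappa_j,\ \frac jm\Big)\right\}.$$

**Theorem 2 (Minimax Rates).** *Let $k\ge8$, $h\ge\log_2k$ and $D\ge10hk$. Let $\hat f$ be the output of Algorithm 1 for the dictionary $\mathcal B_h$. For all $\mathbf w,n_P,n_Q,m$,*

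$$\frac{\Psi}{c\,h^2}\ \le\ \inf_{\tilde f}\sup_{\mathcal T(\mathbf w)}\mathbb E\,\mathcal E(\tilde f)\ \le\ \sup_{\mathcal T(\mathbf w)}\mathbb E\,\mathcal E(\hat f)\ \le\ c\,h^2L\,\Psi .$$

*The infimum is over all classifiers learned from the data, even with knowledge of $\mathbf w$ and of the source marginal. For the loss $\|\hat\eta-\eta\|_Q^2$, the corresponding bounds are $\Psi/(ch^3)$ and $chL\Psi$.*

Here $L=O(h\log D+\log n)$, so the bounds agree up to logarithmic factors for trees of logarithmic depth. The condition on $D$ is used only in the lower bound. We do not determine the rate in fixed dimension.

The sum in $\Psi$ is the aggregate term. The maximum is the cost of not knowing where the target lies. It is dominated by the sum once $m\ge k/\sum_j\kappa_j$, and it equals $k\kappa_1$ when $m=0$.

**Corollary 3.** *Let $\Gamma\ge4k$ and $\Gamma/k\le K\le\Gamma$. Then Theorem 2 holds for $\mathcal T(K,\Gamma)$, with $\Psi$ replaced by the rate (1).*

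For instance, let $k$, $K$ and $\Gamma$ be of order $n_P^{1/2}$, let $m=n_Q\asymp n_P^{0.6}$, and ignore logarithms. The source sample alone gives constant risk, and the target sample alone gives $n_P^{-0.1}$. Together they give $n_P^{-0.3}$, even if the target labels are discarded. Knowing the tree would give $n_P^{-0.5}$.

**Remark 2.** Crossing ratios cannot be replaced by the plain ratios $Q(A)/P(A)$. In the construction of Appendix A.1 both marginals are known and every leaf has $Q(A)/P(A)\le4$. The risk is nevertheless at least a constant times $\min\{1,\sum_j\kappa_j\}$.

### 3.5 The Roles of Noise and Depth.

The lower bound of Theorem 2 holds with the source marginal known. In that setting, the need for target data is caused by label noise.

**Proposition 4.** *Let $m=0$, let the source marginal be known, and let $\eta$ be a $\{0,1\}$-valued tree function on an unknown tree $T$. There is a procedure returning a tree classifier $\tilde f$ such that, for every target,*

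$$\mathbb E\,\mathcal E(\tilde f)\le\frac{1+L\sum_{A\in T}w(A)}{n_P}.$$

The dictionary is the only input of Algorithm 1 besides the data. For a fixed dyadic tree, the depth can be chosen from the data at a logarithmic cost [9]. With free splits and no target labels, this is impossible.

**Proposition 5.** *Let $h\ge3$, $n_P=4^{h-1}$ and $n_Q=0$. There are marginals on $\{0,1\}^D$, with $D=O(2^h)$, and a family of regression functions with the following two properties.*

1. *For each member of the family, Algorithm 1 with one of the dictionaries $\mathcal B_h,\mathcal B_{2h}$ has $\mathbb E\|\hat\eta-\eta\|_Q^2\le chL/\sqrt{n_P}$.*
2. *Every estimator $\tilde\eta$, even one that knows both marginals, has $\mathbb E\|\tilde\eta-\eta\|_Q^2\ge1/(ch^2)$ for some member.*

## 4 Relation to Transfer Exponents.

**Example 1 (A fixed tree).** Let $\mathcal B$ consist of the nodes of one dyadic tree, grown until its leaves are cubes of side $r$. A cell that meets a leaf $A$ contains it, so $w(A)=Q(A)/P(A)$. The maximum and the sum of these ratios are the dyadic versions of the quantities controlled by the transfer exponent $\rho$ of [13] and the aggregate exponent $\gamma$ of [9]. In this sense $k$, $K$ and $\Gamma$ play the parts of $r^{-d}$, $r^{-\rho}$ and $r^{-\gamma}$ in dimension $d$.

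**Example 2 (Unknown relevant features).** Let $\mathcal X=[0,1]^D$, and let $\eta$ be an $\alpha$-Hölder function of $s$ unknown coordinates, with $\alpha\le1$ and constant one in the $\ell_\infty$ norm. Let $T$ be the dyadic partition of side $r$ in those coordinates, and suppose that $\sum_{A\in T}Q(A)/P(A)\le r^{-\gamma}$. Under both distributions, let the other coordinates be independent of each other and of the relevant ones, each with likelihood ratio at most $\lambda$.

Take for $\mathcal B$ the dyadic boxes with sides at least $r$ that restrict at most $s$ coordinates. Then $w(A)\le\lambda^sQ(A)/P(A)$ for $A\in T$. With $n_Q=0$ and $S=T$, Theorem 1 gives

$$\mathbb E\|\hat\eta-\eta\|_Q^2\le c\lambda^s\Big(r^{2\alpha}+\frac{Lr^{-\gamma}}{n_P}\Big)+\frac{cLr^{-s}}m .$$

Suppose $r$ is set to balance the first two terms and $m\ge Lr^{-s-2\alpha}$. By (2), the excess risk is of order $(L/n_P)^{\alpha/(2\alpha+\gamma)}$. This is the rate of [9] without a margin condition, with $\gamma$ computed on the relevant features alone. The full density ratio can be as large as $\lambda^{D-s}$ on account of the other features.

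## 5 Analysis Details.

### 5.1 Main Tools.

Fix $T,g,S$ as in Theorem 1. Write $\xi=Y-\eta(X)$. Hoeffding's lemma gives $\mathbb E[e^{t\xi}\mid X]\le e^{t^2/8}$ for all real $t$.

The first lemma is the only place where the source is related to the target.

**Lemma 6 (Transfer).** *Let $C\in S$ have $\bar\kappa(C)<\infty$, and let $f$ be a tree function on a cell $B$. Then*

$$\int_{C\cap B}(f-g)^2\,dQ\le\bar\kappa(C)\int_{C\cap B}(f-g)^2\,d\mu .$$

*Proof.* The set $C\cap B$ is partitioned by the sets $A\cap B'$, where $A\in T_C$ and $B'$ is a leaf of $f$. On each of them the integrand is constant and $Q(A\cap B')\le\kappa(A)\mu(A\cap B')$. ∎

The second lemma is the standard bound for penalized least squares.

**Lemma 7.** *For each $C\in S$, we have $\mathbb E\int_C(\hat\eta_C-\eta)^2d\mu\le12R(C)$.*

*Proof.* For a function $f$ on $C$ with values in $[0,1]$, let

$$W(f)=\sum_{i\in\mathcal I_1:\,X_i\in C}\big[(Y_i-f(X_i))^2-(Y_i-\eta(X_i))^2\big].$$

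With $\Delta=f-\eta$, each summand is $\Delta^2-2\Delta\xi$, and

$$\mathbb E\big[e^{-\Delta^2+2\Delta\xi}\mid X\big]\le e^{-\Delta^2/2}\le1-\Delta^2/3 .$$

The half $\mathcal I_1$ has mean measure $\mu/2$, so $\mathbb Ee^{-W(f)}\le\exp(-\frac16\int_C\Delta^2d\mu)$.

Let $\Xi$ be the maximum of $\frac16\int_C(f-\eta)^2d\mu-W(f)-L|T'|$ over the candidates $(T',f)$ in (3). At most $(|\mathcal B|(n+1))^j$ labeled partitions have $j$ leaves. Hence

$$\mathbb Ee^{\Xi}\le\sum_{j\ge1}\big(|\mathcal B|(n+1)e^{-L}\big)^j\le1,$$

and $\mathbb E\,\Xi\le0$ by Jensen's inequality. Let $g'$ be $g$ rounded to the grid. Comparing $\hat\eta_C$ with $g'$ in (3) gives

$$\tfrac16\,\mathbb E\int_C(\hat\eta_C-\eta)^2d\mu\le\mathbb EW(g')+L|T_C|=\tfrac12\int_C(g'-\eta)^2d\mu+L|T_C|\le2R(C).\qquad∎$$

### 5.2 Proofs of the Upper Bounds.

Suppose $m\ge1$. Fix a strategy $\sigma$ on the tree $S$ that is *honest*, meaning that each of its active bids $(C,u)$ has $u\ge100\,\bar\kappa(C)$. Let $U$ be the union of its active cells, and let $u(x)$ be its price at $x\in U$. Write

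$$\delta=\eta_\sigma-g,\qquad\zeta=\eta-\eta_\sigma .$$

Lemma 6 with $B=C$ and $f=\hat\eta_C$ gives

$$\int_U\delta^2\,dQ\le\frac1{100}\int_Uu\,\delta^2\,d\mu. \tag{5}$$

The central step shows that $\sigma$ beats every strategy that is far from it under $Q$, whatever prices that strategy names.

**Lemma 8 (Payoff of an honest strategy).** *With probability at least $1-1/n$, simultaneously for all strategies $\sigma'$,*

$$\Phi(\sigma,\sigma')\ge\frac12\int_U(\eta_\sigma-\eta_{\sigma'})^2dQ-\int_Uu\,\delta^2d\mu-4\sum_{i\in\mathcal I_2:\,X_i\in U}(u\zeta^2)(X_i)-2F(\sigma).$$

*Proof.* Condition on $\mathcal I_1$, which fixes all the functions $\hat\eta_C$. We bound the contribution of each opposing bid separately.

Let $b=(B,v)$ be active, and put $\Delta=\eta_\sigma-\hat\eta_B$ on $B$. Let $B^-$ be the part of $B\cap U$ where the bid of $\sigma$ precedes $b$, and let $B^+$ be the rest of $B\cap U$. On $B\cap U$ put

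$$\omega=\min(u,v),\qquad Z=(Y-\hat\eta_B(X))^2-(Y-\eta_\sigma(X))^2 .$$

Note that $\Delta=0$ wherever the bid of $\sigma$ is $b$ itself. By Definition 4,

$$\sum_{a\in\sigma}G(a,b)=\sum_{i\in\mathcal I_2:\,X_i\in B\cap U}\omega(X_i)Z_i-\int_{B^-}\Delta^2d\hat Q+\int_{B^+}\Delta^2d\hat Q. \tag{6}$$

*The labeled term.* We have $Z=\Delta^2+2\Delta(\xi+\zeta)$ and $2\Delta\zeta\ge-\Delta^2/4-4\zeta^2$. So $Z+4\zeta^2\ge\frac34\Delta^2+2\Delta\xi$. With $t=\omega/v\in[0,1]$,

$$\mathbb E\big[e^{-t(Z+4\zeta^2)}\mid X\big]\le e^{-\frac34t\Delta^2+\frac12t^2\Delta^2}\le e^{-t\Delta^2/4}\le1-t\Delta^2/5 .$$

By independence, the exponential of $-\sum_i t(Z+4\zeta^2)$, summed over the points in (6), has expectation at most $\exp(-\frac1{10}\int_{B\cap U}t\Delta^2d\mu)$. Apply Markov's inequality and multiply by $v$. Since $\omega\le u$, with equality on $B^-$, we obtain with probability at least $1-e^{-L}$

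$$\sum_{i\in\mathcal I_2:\,X_i\in B\cap U}\omega(X_i)Z_i\ge\frac1{10}\int_{B^-}u\Delta^2d\mu-4\sum_{i\in\mathcal I_2:\,X_i\in B\cap U}(u\zeta^2)(X_i)-Lv. \tag{7}$$

*The target terms.* For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So for a fixed function $\varphi$ with values in $[0,1]$, Markov's inequality gives each of

$$\int\varphi\,d\hat Q\le2\int\varphi\,dQ+\frac L{m'},\qquad\int\varphi\,d\hat Q\ge\frac12\int\varphi\,dQ-\frac L{m'} \tag{8}$$

with probability at least $1-e^{-L}$. We apply the first to $\Delta^2\mathbf 1_{B^-}$ and the second to $\Delta^2\mathbf 1_{B^+}$. For a pass on $B$ we apply the second to $\mathbf 1_B$.

There are at most $|\mathcal B|(9+\log_2(n^2|\mathcal B|))$ bids and at most three events for each. By the choice of $L$, all of them hold with probability at least $1-1/n$. We work on this event.

*Changing measure.* Write $\Delta=\delta+(g-\hat\eta_B)$. On an active cell $C$ of $\sigma$, Lemma 6 and honesty give

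$$\begin{aligned}\int_{C\cap B}\Delta^2dQ&\le2\int_{C\cap B}\delta^2dQ+2\bar\kappa(C)\int_{C\cap B}(g-\hat\eta_B)^2d\mu\\&\le2\int_{C\cap B}\delta^2dQ+\frac1{25}\int_{C\cap B}u(\Delta^2+\delta^2)\,d\mu .\end{aligned}$$

Sum over the cells that make up $B^-$ and rearrange:

$$\frac1{10}\int_{B^-}u\Delta^2d\mu\ge\frac52\int_{B^-}\Delta^2dQ-5\int_{B^-}\delta^2dQ-\frac1{10}\int_{B^-}u\delta^2d\mu. \tag{9}$$

Insert (7), (8) and (9) into (6). The coefficient of $\int\Delta^2dQ$ is $\frac52-2$ on $B^-$ and $\frac12$ on $B^+$. Therefore

$$\begin{aligned}\sum_{a\in\sigma}G(a,b)+Lv+\frac{2L}{m'}\ \ge\ &\frac12\int_{B\cap U}\Delta^2dQ-5\int_{B\cap U}\delta^2dQ\\&-\frac1{10}\int_{B\cap U}u\delta^2d\mu-4\sum_{i\in\mathcal I_2:\,X_i\in B\cap U}(u\zeta^2)(X_i).\end{aligned} \tag{10}$$

*Summing over bids.* If $B\neq\mathcal X$, the left side of (10) is $\sum_aG(a,b)+F(b)$. If $b$ is a pass on $B$, then $\sum_aG(a,b)+F(b)=F(b)\ge Q(B)/2$, which is also at least the right side of (10).

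The cells of $\sigma'$ partition $\mathcal X$. Summing over $b\in\sigma'$ and using (5) proves the claim, even with $F(\sigma)$ in place of $2F(\sigma)$, unless $\sigma'$ is a single active bid on $\mathcal X$.

In that last case we lose a further $2L/m'$. This is at most $F(\sigma)$, unless $\sigma$ is also a single active bid on $\mathcal X$. But then $\eta_\sigma=\eta_{\sigma'}$ and $\Phi(\sigma,\sigma')\ge-F(\sigma)$, so the claim holds directly. ∎

*Proof of Theorem 1.* Let $\sigma$ pass on each $C\in S$ with $Q(C)\le\bar\kappa(C)R(C)$. Every other $C$ has $\bar\kappa(C)\le1$, and there $\sigma$ bids the least price $u_C\ge100\bar\kappa(C)$. This strategy is honest and does not depend on the data. Since $u_C\le200\bar\kappa(C)+2/(n^2|\mathcal B|)$ and $\sum_CR(C)\le L|\mathcal B|+n$,

$$H:=\sum_{C\text{ active}}u_CR(C)\le200\sum_{C\text{ active}}\bar\kappa(C)R(C)+\frac{4L}n. \tag{11}$$

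If $S=\{\mathcal X\}$ and $\sigma$ passes, the theorem is trivial, so we exclude this case.

By Lemma 7, $\mathbb E\int_C\zeta^2d\mu\le12R(C)$, and hence $\mathbb E\int_C\delta^2d\mu\le26R(C)$. If $m=0$, only $S=\{\mathcal X\}$ gives a finite bound. Then $\hat\eta=\eta_\sigma$, and the result follows from (5) and (11).

Let $m\ge1$. We have $|S|\le2(|S|-1)$ when $|S|\ge2$, and an active bid on $\mathcal X$ pays only $Lu$. So

$$\mathbb EF(\sigma)\le H+Q(U^{\mathsf c})+\frac{8L(|S|-1)}m .$$

Average Lemma 8 over $\sigma'\sim\pi$ and use (4). Off the event of that lemma, bound the squared error by one. This gives

$$\mathbb E\int_U(\hat\eta-\eta_\sigma)^2dQ\le c\Big(H+Q(U^{\mathsf c})+\frac{L(|S|-1)}m\Big)+\frac1n .$$

Finally,

$$\|\hat\eta-\eta\|_Q^2\le Q(U^{\mathsf c})+3\int_U\big[(\hat\eta-\eta_\sigma)^2+\delta^2+(g-\eta)^2\big]dQ,$$

and the theorem follows from (5) and (11). ∎

*Proof of the upper bounds in Theorem 2.* Take $g=\eta$, and put $\Theta=\max_j\min(k\kappa_j,j/m)$ and $\kappa_{k+1}=0$. Let $j$ be the largest index with $k\kappa_j\ge j/m$, or $j=0$ if there is none. Then $j/m\le\Theta$ and $k\kappa_{j+1}\le\Theta$.

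Let $S$ be the smallest pruning of $T$ that keeps the $\min(j,|T|)$ leaves with the largest crossing ratios. Each kept leaf has at most $h$ ancestors, so $|S|-1\le jh$. Every other leaf $C$ of $S$ has $\bar\kappa(C)\le\kappa_{j+1}$. Also $1/n\le\kappa_1$. Theorem 1 gives

$$\mathbb E\|\hat\eta-\eta\|_Q^2\le cL\Big(\sum_{i=1}^k\kappa_i+k\kappa_{j+1}+\frac{jh}m\Big)\le chL\Big(\sum_{i=1}^k\kappa_i+\Theta\Big).$$

The loss is also at most one, so its expectation is at most $chL\Psi$. Inequality (2) with $t=1/(2h)$ gives $\mathcal E(\hat f)\le4h\|\hat\eta-\eta\|_Q^2$. ∎

### 5.3 Computing the Equilibrium.

Introduce a variable $y_a\ge0$ for each bid and $y_s\ge0$ for each split. For every cell $C$ require

$$\sum_{a\text{ on }C}y_a+\sum_{s\text{ splitting }C}y_s=\mathbf 1\{C=\mathcal X\}+\sum_{s\text{ producing }C}y_s. \tag{12}$$

The probabilities with which a random strategy uses each bid and each split satisfy (12).

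Conversely, given a solution, start at $\mathcal X$. At each cell reached, choose a bid or a split with probability proportional to its variable. A cell occurs at most once in a tree. By induction from larger to smaller cells, $C$ is reached with probability equal to either side of (12). So the resulting strategy $\sigma'$ contains each bid $b$ with probability $y_b$.

For this random strategy,

$$\mathbb E\,\Phi(\sigma,\sigma')=\sum_{a\in\sigma}\psi_a+\sum_bF(b)y_b,\qquad\text{where }\psi_a=\sum_bG(a,b)y_b-F(a).$$

By dynamic programming, this is nonpositive for all $\sigma$ exactly when there are numbers $t_C$ such that:

- $t_C\ge\psi_a$ for every bid $a$ on $C$;
- $t_C\ge t_{C_1}+t_{C_2}$ for every split of $C$ into $C_1,C_2$;
- $t_{\mathcal X}+\sum_bF(b)y_b\le0$.

Together with (12), these are polynomially many linear constraints on $(y,t)$. They are feasible by (4).

## A Proof of the Lower Bounds in Theorem 2.

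We bound the excess risk from below by each of the two terms of $\Psi$, capped at one and divided by $ch^2$. This proves the classification bound. The bound for the squared loss then follows from $\mathcal E(\hat f)\le4h\|\hat\eta-\eta\|_Q^2$.

Let $k_0$ be the power of two in $(k/16,k/8]$. In both constructions the first feature is a switch.

- Where the switch is off, the tree has a leaf with $\eta=1$. Both marginals put their leftover mass at the zero vector, which lies in this leaf. The leftover source mass will be at least $1/2$, so this leaf has crossing ratio at most $2\le w_k$.
- Where the switch is on, some address bits divide the space into *regions*.

Unused features equal zero. The source marginal never depends on the hidden parameters.

### A.1 The Aggregate Term.

Use $k_0$ regions and two further features $x_1,x_2$. In region $s$ let $\eta=x_{t_s}$, where the $t_s$ are independent and uniform on $\{1,2\}$. Put

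$$q_s=\frac{\kappa_s}{2\max\{1,\sum_{j\le k_0}\kappa_j\}}.$$

In region $s$, the target has mass $q_s$ at $(x_1,x_2)=(1,0)$. The source has mass $q_s/w_s$ at that point, and mass $q_s/4$ at each of $(0,0)$ and $(1,1)$. The source mass used is at most $\sum_sq_s\le1/2$.

The tree has $2k_0+1\le k$ leaves and depth $\log_2k_0+2\le h$. In region $s$, the leaf containing $(1,0)$ has crossing ratio at most $w_s$ and plain ratio at most $4$. The other leaf has no target mass. So the pair lies in $\mathcal T(\mathbf w)$.

The expected number of labeled points at $(1,0)$ in region $s$ is $q_s/\kappa_s\le1/2$. With probability at least $1/2$ there are none. The data are then independent of $t_s$, so this point is misclassified with probability $1/2$. The average excess risk is therefore at least

$$\frac14\sum_{s\le k_0}q_s\ge\frac1{128}\min\Big\{1,\sum_{j\le k}\kappa_j\Big\},$$

where we used that $\kappa_j$ is nonincreasing and $k_0>k/16$.

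### A.2 Hidden Splits Look Like Noise.

The next lemma is a second moment calculation of the kind used in nonparametric testing [12].

**Lemma 9.** *Suppose that points are randomly assigned to $N$ groups, and that each group size is stochastically dominated by a binomial variable of mean at most one. Each point $i$ carries a number $p_i\in(0,1)$. Given all this, it carries $M$ independent $\mathrm{Ber}(p_i)$ bits $x_{i1},\dots,x_{iM}$, independently over points. Consider two ways of labeling the points.*

- *Under $\mathbb P_0$, the labels are $\mathrm{Ber}(p_i)$, independent of each other and of the bits.*
- *Under $\mathbb P_1$, each group $\nu$ independently draws an unobserved uniform index $t_\nu\in\{1,\dots,M\}$, and its points have labels $Y_i=x_{it_\nu}$.*

*Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{eN/(2M)}$.*

*Proof.* Condition on the assignment and on the $p_i$. The groups are then independent under both laws. Write $p_i(1)=p_i$ and $p_i(0)=1-p_i$. A group with $n_\nu$ points has likelihood ratio

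$$\frac1M\sum_{t=1}^M\ \prod_i\frac{\mathbf 1\{x_{it}=Y_i\}}{p_i(Y_i)} .$$

Under $\mathbb P_0$, given the labels, the $M$ products are independent, with mean one and second moment $\prod_i1/p_i(Y_i)$. This last quantity has expectation $2^{n_\nu}$. So the $\chi^2$ divergence for the group is at most $2^{n_\nu}/M$, and the same bound holds for its Kullback–Leibler divergence.

Sum over groups, use $\mathbb E2^{n_\nu}\le e$, and apply Pinsker's inequality. ∎

### A.3 The Cost of Not Knowing the Target.

In this construction each region has one leaf that carries target mass. The other leaves make the source labels look the same whichever leaf that is. A test point lies in two candidate leaves with opposite Bayes labels, and it takes another target point to tell which is the real one.

Fix $j\le k$ and put $\theta=\min\{1,k\kappa_j,j/m\}$. Let $J$ be the largest power of two not exceeding $\min(j,k_0)$, so that $j/16\le J\le j$. Set

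$$N=\frac{k_0}J,\quad M=3hk,\quad q=\frac\theta{128hJ},\quad p=\frac{8hq}{w_j},\quad\eta_\pm=\frac12\pm\frac1{2h}.$$

Using $n_P\kappa_j\le w_j$, we have

$$n_Pp\le\frac k{16J}\le N,\qquad mq\le\frac12,\qquad Jp\le\frac1{32},\qquad Jq\le1. \tag{13}$$

There are $J$ regions. The remaining features are $\log_2N$ bits naming a *group*, $2M$ *markers* $z_l^+,z_l^-$ with $l\le M$, and $M$ *decoys* $x_1,\dots,x_M$. This uses at most $3M+h\le D$ features.

**Source.** In each region the group is uniform and independent of the markers and decoys. There are two components.

- The *main* component has mass $p$. It draws a uniform side $\tau\in\{+,-\}$. Given $\tau$, the markers $z^\tau_l$ are $\mathrm{Ber}(1/h)$, the markers $z_l^{-\tau}$ are zero, and the decoys are $\mathrm{Ber}(\eta_\tau)$, all independently.
- The *rare* component has mass $p/(10N)$. All $2M$ markers are $\mathrm{Ber}(1/h)$ and the decoys are $\mathrm{Ber}(1/2)$, all independently.

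By (13), the source mass used is less than $1/2$.

**Regression function.** Each region has its own hidden parameters: a side $\epsilon\in\{+,-\}$, an index $l\le M$, and an index $t_\nu\le M$ for each group $\nu$. All of them are independent and uniform.

Let $A$ be the part of the region where $z^\epsilon_l=1$. Set $\eta=\eta_\epsilon$ on $A$. On the rest of group $\nu$, set $\eta=x_{t_\nu}$. This is a tree function of depth $\log_2k_0+3\le h$ with $1+J(1+2N)\le k$ leaves, and $|\eta-\frac12|\ge\frac1{2h}$.

**Target.** Each region has mass $q$. The group and the decoys are uniform and independent. Independently of these, exactly two markers are on: $z_l^\epsilon$, and a uniformly chosen marker of side $-\epsilon$.

**Crossing ratios.** In a region, only the leaf $A$ has target mass. Let $B\in\mathcal B_h$ have $Q(A\cap B)>0$. Let $\phi$ be the probability, under the uniform law, of the constraints that $B$ puts on the group and the decoys. Apart from $z_l^\epsilon$, the cell $B$ requires at most one marker to be on, and such a marker has side $-\epsilon$.

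Suppose it requires none. Then $Q(A\cap B)\le q\phi$. Consider the main source component on side $\epsilon$. There, each requirement that a marker be off holds with probability at least $1-1/h$, and each requirement on a decoy holds with probability at least $\frac12(1-1/h)$. Since $(1-1/h)^h\ge1/4$,

$$P(A\cap B)\ge\frac p2\cdot\frac1h\cdot\frac\phi4 .$$

Suppose it requires one. Then $Q(A\cap B)\le q\phi/M$, and the rare component gives

$$P(A\cap B)\ge\frac p{10N}\cdot\frac1{h^2}\cdot\frac\phi4 .$$

As $M\ge5hN$, the ratio is at most $8hq/p=w_j$ in both cases. There are $J\le j$ such leaves, so the pair lies in $\mathcal T(\mathbf w)$.

**Risk.** Fix a region and reveal to the learner the parameters of all other regions. Define a reference law for the source sample by changing the labels in this region: a main point of side $\tau$ receives an independent $\mathrm{Ber}(\eta_\tau)$ label, and a rare point receives the label zero. This law does not depend on the parameters of the region.

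Now fix $(\epsilon,l)$ and average over the $t_\nu$. We compare the true law of the source sample with the reference law.

- By (13), the region contains a rare point with probability at most $1/10$.
- Main points in $A$ have side $\epsilon$, so their labels already follow the reference law.
- Lemma 9 applies to the main points outside $A$, with $p_i=\eta_\tau$ for a point of side $\tau$. The condition on group sizes holds by (13).

Since $N\le k/8$ and $h\ge3$, the total variation distance is at most $\frac1{10}+\sqrt{e/144}<\frac14$. So any two values of $(\epsilon,l)$ give laws of the source sample within distance $1/2$ of each other.

By (13), with probability at least $1/2$ none of the $m$ target points falls in the region. This event is independent of the parameters and of the source sample. On it, the target sample carries no information about the parameters of the region.

Draw a test point from $Q$ conditioned on the region, and let $z^+_{l_+}$ and $z^-_{l_-}$ be its two markers that are on. Given the test point, $(\epsilon,l)$ is equally likely to be $(+,l_+)$ or $(-,l_-)$, and the $t_\nu$ remain independent and uniform. These two alternatives give the test point opposite Bayes labels. Their source laws are within distance $1/2$, so any classifier chooses the wrong label with probability at least $1/4$.

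Each such error costs $2|\eta_\pm-\frac12|=1/h$. Summing over regions, the average excess risk is at least

$$Jq\cdot\frac12\cdot\frac14\cdot\frac1h=\frac\theta{1024\,h^2}.$$

Maximizing over $j$ completes the proof of Theorem 2. ∎

## B Proofs of the Remaining Results.

*Proof of Corollary 3.* Write $\Lambda=\sqrt{k\Gamma/(n_Pm)}$.

For the upper bound, take a pair in $\mathcal T(K,\Gamma)$. Sort its crossing ratios, pad the list to length $k$, and raise every entry to at least $2$. The pair then lies in $\mathcal T(\mathbf w)$, where $w_1\le K$ and $\sum_jw_j\le2\Gamma$. Thus $\Psi\le2k\kappa_1\le2\min(k/n_Q,kK/n_P)$. Moreover $j\kappa_j\le\sum_i\kappa_i\le2\Gamma/n_P$, so

$$\min(k\kappa_j,j/m)\le\sqrt{kj\kappa_j/m}\le\sqrt2\,\Lambda .$$

Hence $\Psi$ is at most twice the rate (1).

For the lower bound, fix $J\le k$. Let $w_j=\min\{K,\Gamma/(2J)\}$ for $j\le J$, and $w_j=2$ otherwise. Since $\Gamma\ge4k$ and $K\ge4$, this sequence is admissible and $\mathcal T(\mathbf w)\subset\mathcal T(K,\Gamma)$. Also

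$$\kappa_J\ge\frac14\min\Big\{\frac1{n_Q},\ \frac K{n_P},\ \frac\Gamma{Jn_P}\Big\}.$$

Put $J_*=\sqrt{k\Gamma m/n_P}$. If $J_*\ge k$, then $\Lambda\le\Gamma/n_P$. In this case take $J=k$ and use $\Psi\ge\min(1,k\kappa_k)$.

Otherwise take $J=\max(1,\lceil J_*\rceil)$ and use $\Psi\ge\min(1,k\kappa_J,J/m)$. Here $J/m\ge\Lambda$. The quantity $k\Gamma/(Jn_P)$ is at least $\Lambda/2$ if $J_*\ge1$, and at least $kK/n_P$ if $J_*<1$. In all cases $\Psi$ is at least a constant times (1). ∎

*Proof of Proposition 4.* Call $(B,y)\in\mathcal B\times\{0,1\}$ *unrefuted* if every source point in $B$ has label $y$. Return any tree classifier $\tilde f$ such that

$$P(B\cap\{\tilde f\ne y\})\le L/n_P\quad\text{for all unrefuted }(B,y),$$

or an arbitrary tree classifier if there is none.

A pair with $P(B\cap\{\eta\ne y\})>L/n_P$ is unrefuted with probability at most $e^{-L}$. So $\eta$ itself meets the constraints, except with probability at most $2|\mathcal B|e^{-L}\le1/n_P$.

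Every leaf $A\in T$, with its true label, is unrefuted. When the constraints can be met, therefore, $P(A\cap\{\tilde f\ne\eta\})\le L/n_P$. This set is a disjoint union of sets $A\cap B$ with $B\in\mathcal B$, so its target mass is at most $w(A)L/n_P$. Summing over $A$ finishes the proof. ∎

*Proof of Proposition 5.* Let $N=2^{h-1}$, so that $n_P=N^2$. The features are $h-1$ group bits, a vector $z\in\{0,1\}^{2h}$, and $M=6N$ decoys. Under both marginals the group is uniform and independent of the rest.

- Under the target, all entries of $z$ and all decoys equal one.
- Under the source, with probability $1/N$, all entries of $z$ equal one and the decoys are independent $\mathrm{Ber}(1-\frac1{2h})$. Otherwise $z$ has a single, uniformly placed zero and all decoys equal one.

The family consists of the functions equal to $x_{t_\nu}$ on group $\nu$, for arbitrary indices $t_\nu$, together with

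$$\eta_0=1-\tfrac1{2h}\mathbf 1\{z=(1,\dots,1)\}.$$

A function of the first kind is a tree function from $\mathcal B_h$ with $2N$ leaves. Let $A$ be a leaf and let $B\in\mathcal B_h$ have $Q(A\cap B)>0$. Then $Q(A\cap B)=1/N$. Since $B$ constrains at most half of the entries of $z$, we have $P(A\cap B)\ge\frac1N(1-\frac1N)\frac12$. So $w(A)\le4$.

The function $\eta_0$ is a tree function from $\mathcal B_{2h}$ with $2h+1$ leaves, of which only $\{z=(1,\dots,1)\}$ has target mass. Since $(1-\frac1{2h})^{2h}\ge\frac14$, its crossing ratio in $\mathcal B_{2h}$ is at most $4N$. In both cases Theorem 1 with $S=\{\mathcal X\}$ gives the bound $chL/N$, which proves the first claim.

For the second claim, compare $\eta_0$ with a uniformly chosen function of the first kind. Under both, source points with $z\ne(1,\dots,1)$ have label one. Each group contains on average one source point with $z=(1,\dots,1)$. By Lemma 9, the two laws of the sample are within total variation distance $\sqrt{e/12}<1/2$.

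On the support of the target, the regression function equals $1$ in one case and $1-\frac1{2h}$ in the other. So in at least one of the two cases, any estimator has $\|\tilde\eta-\eta\|_Q\ge\frac1{4h}$ with probability at least $1/4$. ∎
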